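# A Multi-Agent Conversational Tracking Approach to Online Selection of LLM Responses under Drifting Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent conversational bandits, $M$ agents each choose among at most $A$ responses in $\mathbb R^d$ for $T$ rounds, and may question users about key terms. Dai et al. (2026) bound the regret by $\widetilde O(\sqrt{dMT})$ when the user preference never changes. This paper allows the preference to travel a path of length $V$. With $N=MT$ and $\kappa=\min\{A,d\}$, we show that for $d\le MA$ and $V\le T$ the minimax dynamic regret is
$$\min\Big\{N,\ \sqrt{dN}+(\kappa d)^{1/6}V^{1/3}N^{2/3},\ \big(\kappa(1+V)\big)^{1/4}N^{3/4}\Big\}+M(1+V)$$
up to logarithmic factors, at every horizon. Under their coverage condition, our algorithm MACT attains this rate without knowing $V$, even if the preference reacts to past play. At $V=0$ it sharpens their upper bound, by a polynomial factor in high dimension. A second algorithm, which is given $V$, attains the long-horizon rate with no conversations and with response sets that change over time.

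## 1 Introduction

A service built on a large language model (LLM) can prepare several candidate responses and learn from feedback which ones its users prefer. Dai et al. (2026) model this as a linear bandit shared by $M$ agents with different response sets, where agents may also ask about key terms such as tone or style. Their main theorem bounds the regret of their algorithm MACO by $O\big(\sqrt{dMT\log(AM\log T/\delta)}\big)$ with probability $1-\delta$, and gives a lower bound of $\Omega(\sqrt{dMT})$. It leaves four issues open:

➊ Their rewards and regret are defined with a time-dependent preference $\theta_t^*$, but the analysis needs a constant one. MACO never restores an eliminated response, so a single change can cause linear regret.

➋ The usual remedy is to restart every $\tau$ rounds. Even if a period with drift $v$ cost only $\sqrt{dM\tau}+M\tau v$, the best $\tau$ would give a drift term of $(dV)^{1/3}(MT)^{2/3}$. This is not the optimal rate when $A\ll d$.

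➌ Their lower-bound instance has $A\ge d$. It does not cover embeddings whose dimension exceeds the number of candidates.

➍ Their upper bound needs fixed response sets and key terms that cover every direction.

Our contributions are as follows:

- **Model Formulation:** We keep their model and regret, and let the preference move along any path of length at most $V$.
- **Algorithm Design:** We give MACT (Multi-Agent Conversational Tracking), which forgets old data at a different speed in each direction and needs no optimal design. We also give MALT (Multi-Agent Layered Tracking), which needs no conversations.
- **Theoretical Analysis:** We prove upper and lower bounds that match up to logarithmic factors in $d,M,A,T$ and $V$ simultaneously. The optimal drift term is smaller than the one in ➋ by a factor of $(d/\kappa)^{1/6}$.

## 2 System Model

We write $\|z\|_H=\sqrt{z^\top Hz}$ and $[n]=\{1,\dots,n\}$. For a random variable, $\|W\|_q=(\mathbb E|W|^q)^{1/q}$. The letters $C,c$ denote positive universal constants. Throughout, $A,d\ge2$ and
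$$N=MT,\qquad \kappa=\min\{A,d\}.$$

### 2.1 Online LLM Response Selection

Agent $m\in[M]$ has a nonempty set $\mathcal A_m\subset\mathbb R^d$ of at most $A$ responses, or arms. We identify each arm with its feature vector, which has norm at most one. In round $t\in[T]$ all agents act simultaneously, and agent $m$ pulls $x_{m,t}\in\mathcal A_m$.

### 2.2 Multi-Agent Bandits with Drifting Preferences

The reward is $r_{m,t}=\langle x_{m,t},\theta_t\rangle+\eta_{m,t}$, where $\theta_t$ is unknown and $\|\theta_t\|\le1$. As in Dai et al. (2026), the regret is
$$R_M(T)=\sum_{t=1}^T\sum_{m=1}^M\Big(\max_{x\in\mathcal A_m}\langle x,\theta_t\rangle-\langle x_{m,t},\theta_t\rangle\Big).$$
An environment has *drift at most $V$* if $\sum_{t=2}^T\|\theta_t-\theta_{t-1}\|\le V$ almost surely. It is *oblivious* if the sequence is fixed in advance, and *reactive* if $\theta_t$ may depend on everything that happened before round $t$.

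### 2.3 Conversational Mechanism

There is a finite set $\mathcal K\subset\mathbb R^d$ of key terms of norm at most one. In each round, each agent may query one key term $k_{m,t}$ and observe $\tilde r_{m,t}=\langle k_{m,t},\theta_t\rangle+\tilde\eta_{m,t}$. Queries incur no regret. Every noise term is 1-subgaussian and independent of the other noise terms and of all choices made before it is drawn.

### 2.4 Communication Model

Agents exchange messages with a cloud server between rounds. The communication cost is the number of scalars sent.

## 3 Algorithm Design

MACT uses the coverage condition of Dai et al. (2026), stated as Condition 1 in Section 4. It provides a number $\beta\in(0,1]$ such that, whenever $\|u\|\le1$, some distribution on $\mathcal K$ has mean $\beta u$.

### 3.1 MACT Algorithm on Local Agent

**Algorithm 1 (MACT-A, agent $m$).** Upload $\Sigma_m=|\mathcal A_m|^{-1}\sum_{x\in\mathcal A_m}xx^\top$ once. In each round $t$:

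1. Download the estimates $(\hat\theta_t^j)_j$ and an index $J_t$.
2. For each $j$, find $x_{m,t}^j\in\arg\max_{x\in\mathcal A_m}\langle x,\hat\theta_t^j\rangle$. Pull $x_{m,t}^{J_t}$.
3. With probability $1/2$ each, draw $u_{m,t}$ uniformly from $\mathcal A_m$ or uniformly from a fixed orthonormal basis.
4. Query a random key term with mean $\beta u_{m,t}$.
5. Upload $y_{m,t}=u_{m,t}\tilde r_{m,t}/\beta$ and the arms $(x_{m,t}^j)_j$.

### 3.2 MACT Algorithm on Cloud Server

**Algorithm 2 (MACT-S).** Given $\delta\in(0,1)$, set
$$H=\frac{M}{2d}I+\frac12\sum_m\Sigma_m,\qquad \Lambda=\log\frac3\delta,\qquad \gamma=\min\Big\{\beta\sqrt{\frac{\Lambda}{\kappa N}},\ \frac1{2M}\Big\}.$$
Write $Y_t=\sum_my_{m,t}$. For each step size $\alpha_i=4^i\kappa/N$ with $0\le i\le\lceil\log_4N\rceil$, put $B=(I+\alpha_iH)^{-1}$ and maintain two trackers:

- The *plain* tracker outputs $z_t$, where $z_1=0$ and $z_{t+1}=B(z_t+\alpha_iY_t)$.
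- The *corrected* tracker outputs $0$ at $t=1$ and $(I-B^{t-1})^{-1}z_t$ afterwards.

Index all trackers by $j$ and call their outputs $\hat\theta_t^j$. Give them prior probabilities $\pi_j\propto(i+1)^{-2}$. In each round $t$:

1. Draw $J_t$ with probabilities $p_t(j)\propto\pi_j\exp(\gamma\sum_{s<t}g_s^j)$. Broadcast $J_t$ and the estimates.
2. Receive the uploads and update the trackers.
3. Set $X_t^j=\sum_mx_{m,t}^j$ and $g_t^j=\big\langle X_t^j,(H+\frac\Lambda TI)^{-1}Y_t\big\rangle$.

### 3.3 Advantages over Phase Elimination and Restarts

Along an eigenvector of $H$ with eigenvalue $h$, a tracker with step size $\alpha$ remembers about $1+1/(\alpha h)$ rounds. Directions that matter to many agents are queried often and tracked quickly. The other directions are averaged over longer windows, and lag in them affects the total reward less. A restart, by contrast, imposes one window on all directions. MACT also eliminates nothing, so an arm that becomes good can return.

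### 3.4 A Variant without Conversations

Here agent $m$ may receive a new set $\mathcal A_{m,t}$ of at most $A$ arms at the start of each round. For every such set, and every nonempty subset $S$ of it, there is a distribution $\nu_S$ on $S$ with
$$\max_{x\in S}\langle x,z\rangle^2\le\kappa\,\mathbb E_{x\sim\nu_S}\langle x,z\rangle^2\quad\text{for all }z.\tag{1}$$
Take the uniform distribution if $A\le d$, and use Fact 3 in the appendix otherwise.

**Algorithm 3 (MALT).** The input is a power of two $\tau\le T$. All data are discarded every $\tau$ rounds, and the rounds of a period are numbered $1,\dots,\tau$. Set
$$n=M\tau,\quad D=1+\log_2\tau,\quad L'=2\log(2AN),\quad \epsilon=\sqrt{dL'/n},\quad \bar\ell=\max\{0,\lceil\log_2(1/\epsilon)\rceil\}.$$
Put $\epsilon_\ell=2^{-\ell}$, $\sigma_\ell=\epsilon_\ell/\sqrt{L'}$ and $q_\ell=\epsilon/\epsilon_\ell$. Layer $\ell\in\{0,\dots,\bar\ell-1\}$ uses the lifted features
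$$\phi_{\ell,t}(x)=\Big(x,\ \Big(\frac{\sigma_\ell}{2\sqrt D}\,x\,\mathbf 1\{t\in\mathcal I\}\Big)_{\mathcal I}\Big),$$
where $\mathcal I$ ranges over the dyadic subintervals of $[\tau]$. From the pairs $(\phi_i,r_i)$ stored in layer $\ell$ before round $t$, the server computes and broadcasts
$$P_{\ell,t}=\Big(I+\sum_i\phi_i\phi_i^\top\Big)^{-1},\qquad \hat w_{\ell,t}=P_{\ell,t}\sum_i\phi_ir_i.$$
Each agent starts with $S=\mathcal A_{m,t}$ and visits the layers in increasing order:

- **(a)** If some $x\in S$ has $\|\phi_{\ell,t}(x)\|_{P_{\ell,t}}>\sigma_\ell$, pull it, store the sample in layer $\ell$, and stop.
- **(b)** Otherwise, with probability $q_\ell$, pull $x\sim\nu_S$, store the sample in layer $\ell$, and stop.
- **(c)** Otherwise, keep the arms whose estimate $\langle\phi_{\ell,t}(x),\hat w_{\ell,t}\rangle$ is within $4\epsilon_\ell$ of the largest in $S$, and continue.

An agent that passes all layers pulls any remaining arm and stores nothing.

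## 4 Performance Analysis

We state the results here and prove them in the appendix.

**Condition 1 (Coverage; Dai et al. 2026).** There is $\beta\in(0,1]$ such that $\max_{k\in\mathcal K}\langle k,v\rangle\ge\beta$ for every unit vector $v$.

**Remark 1.** By the separating hyperplane theorem, Condition 1 says that $\operatorname{conv}\mathcal K$ contains the centered ball of radius $\beta$. This is what Algorithm 1 needs. MACT can be run inside the span of all arms, because the mean of $y_{m,t}$ then depends only on the projection of $\theta_t$. Hence assuming $d\le MA$ loses nothing: for larger $d$, replace $d$ by $MA$.

For $L\ge1$, define
$$\mathcal R(L)=\min\Big\{N,\ \ \sqrt{dLN}+(\kappa d)^{1/6}(LV)^{1/3}N^{2/3},\ \ \big(\kappa L(1+V)\big)^{1/4}N^{3/4}\Big\}.\tag{2}$$

**Theorem 1 (Regret Bounds).** *Let $d\le MA$ and $0\le V\le T$.*

1. ***Upper Bound:*** *Assume Condition 1, and put $L=\beta^{-2}\big(\min\{d,\log A\}+\log(3/\delta)\big)$. In every reactive environment with drift at most $V$, MACT satisfies*
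$$R_M(T)\le C\,\mathcal R(L)+CM\Big(V+\log\frac{\log(16N)}{\delta}\Big)$$
*with probability at least $1-\delta$, and also in expectation. MACT is not given $V$.*

2. ***Lower Bound:*** *Put $L_0=\lfloor\min\{\kappa/2,\ \log A/\log\kappa\}\rfloor\ge1$. Fix any key-term set and any policy, with unlimited communication. There are unit-norm arm sets and an oblivious environment, with drift at most $V$ and standard Gaussian noise, for which*
$$\mathbb E\,R_M(T)\ge c\,\mathcal R(L_0)+cM(1+V).$$

**Remark 2.** Take $\beta$ to be a constant, as Dai et al. (2026) do.

1. *Tightness.* For constant $\delta$ we have $L\le CL_0\log\kappa$. The two bounds therefore differ by a factor $O(\sqrt{\log\kappa})$ and an additive $O(M\log\log(16N))$.
2. *The stationary upper bound.* At $V=0$ the leading term is at most $C\sqrt{dMT\log(3A/\delta)}$, which removes $M\log T$ from their logarithm. The third entry of (2) is polynomially smaller when $d\gg\sqrt{AMT}$. An additive term of order $M$ is unavoidable, by part 2.
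3. *The stationary lower bound.* For $V=0$ and $A\ge d$, part 2 gives $\Omega(\min\{N,\sqrt{dL_0N}\})$, which contains their lower bound. It also covers $A<d$.

**Theorem 2 (Communication Cost).** *Let the environment be oblivious and let $\tau$ divide $T$. MACT can be run with one synchronization every $\tau$ rounds, at cost $O(d^2M+dM(T/\tau)\log(2N))$. The upper bound of Theorem 1 then holds with its second term multiplied by $\tau$.*

**Remark 3.** This cost does not depend on $A$. However, preserving the regret rate requires a cost polynomial in $T$, whereas MACO needs only $O(d^2M\log T)$ for a constant preference. We claim no improvement in communication.

**Theorem 3 (Regret without Conversations).** *Suppose the sets $\mathcal A_{m,t}$ and the preferences are fixed in advance, and a bound $V$ on the drift is known. With a suitable $\tau$, MALT queries no key terms and satisfies*
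$$\mathbb E\,R_M(T)\le C\log^2(2N)\Big[\sqrt{dL'N}+(\kappa d)^{1/6}(L'V)^{1/3}N^{2/3}+M(\kappa d)^{1/4}\sqrt{VT}+dM\Big].$$

**Remark 4.** The first two terms dominate once $T\ge dM+M^2\sqrt{\kappa d}\,V$. So for long horizons MALT matches the lower bound of Theorem 1 up to logarithms, without Condition 1. The arm sets must be oblivious. Jin (2026) proves a lower bound of $\Omega(A^{1/4}\sqrt{dT})$ for adaptively chosen sets, already with one agent, $V=0$, $A\le d$ and $T\ge d^2$.

## 5 Performance Comparison

Our comparison is analytical, and we report no experiments. The table lists the drift term of each bound, omitting logarithms other than $\log A$.

| Result | Agents | Arm sets | Needs $V$ | Drift term |
|---|---|---|---|---|
| Dai et al. (2026) | $M$ | fixed | n/a | only $V=0$ |
| Wei and Luo (2021) | 1 | fixed | no | $dV^{1/3}T^{2/3}$ |
| Hong et al. (2023) | 1 | fixed | no | $(dV\log A)^{1/3}T^{2/3}$ |
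| Wang et al. (2023) | 1 | changing, possibly adaptive | yes | $d^{3/4}V^{1/4}T^{3/4}$ |
| Theorem 1 (uses key terms) | $M$ | fixed | no | $(\kappa d)^{1/6}(V\log A)^{1/3}N^{2/3}$ |
| Theorem 3 | $M$ | changing, oblivious | yes | $(\kappa d)^{1/6}(V\log A)^{1/3}N^{2/3}$ |

**Two responses per agent.** For $A=2$, $M\ge d/2$ and long horizons, the minimax regret is $\Theta(\sqrt{dN}+d^{1/6}V^{1/3}N^{2/3})$, with no logarithmic gap.

**One agent with infinite arm sets.** Replace each set by a $1/T$-net, so that $\log A=O(d\log(2T))$. Theorem 3 then gives $\widetilde O(d\sqrt T+d^{2/3}V^{1/3}T^{2/3})$ for obliviously changing sets. This matches the drift lower bound of Cheung et al. (2019).

## 6 Related Work

Conversational bandits were introduced by Zhang et al. (2020). Huang et al. (2021) obtained $\widetilde O(\sqrt{dMT})$ regret for heterogeneous agents, and Li et al. (2024) and Dai et al. (2026) used key terms to reduce communication and computation. All of these analyses assume a constant preference. For one agent and a constant preference, Abe et al. (2003) proved dimension-free bounds of order $T^{3/4}$, including a lower bound of order $A^{1/4}T^{3/4}$. The third entry of (2) has this form.

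Besbes et al. (2014) found the $V^{1/3}T^{2/3}$ law for unstructured bandits, and Cheung et al. (2019) studied its linear version. Zhao and Zhang (2021) showed that the early analyses for changing arm sets yield only $T^{3/4}$. The exponent $2/3$ can be recovered by combining Foster and Rakhlin (2020) with Baby and Wang (2021), at a worse dependence on $d$ and $A$. We know of no earlier bound with the factor $(\kappa d)^{1/6}$.

Several tools are borrowed:

- The trackers are variants of the filter of Widrow and Hoff (1960), with a start-up correction like that of Kingma and Ba (2015). Exponential weights over step sizes follow Zhang et al. (2018).
- The layers of MALT come from Auer (2002) and Chu et al. (2011). Lifting a moving parameter to a fixed one with multiscale features appears in Zhang et al. (2023) and Jacobsen and Orabona (2024).
- The lower bound combines the redrawn segments of Besbes et al. (2014) with a sparse product prior, as in Arias-Castro et al. (2013).

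## 7 Conclusion and Future Work

We determined the minimax regret of multi-agent conversational bandits up to logarithmic factors, for drifting preferences and at every horizon. The optimal rate is reached by forgetting at different speeds in different directions. Future work could close the $\sqrt{\log\kappa}$ gap, remove the knowledge of $V$ from Theorem 3, and find the least communication that tracking requires.

## A Proof Appendix

### A.1 Facts

We use the following standard results.

**Fact 1 (Subgaussian bounds).**

1. If $W\in[-1,1]$, then $\mathbb Ee^{sW}\le e^{s\mathbb EW+s^2/2}$.
2. If $W\ge0$, $K\ge1$, and $\Pr[W>r]\le2Ke^{-r^2/\sigma^2}$ for all $r>0$, then $\|W\|_q\le C\sigma\sqrt{\log K+q}$ for $q\ge1$.
3. There is a set $\mathcal N$ of at most $5^d$ unit vectors with $\|z\|\le2\max_{x\in\mathcal N}\langle x,z\rangle$ for all $z\in\mathbb R^d$.

**Fact 2 (Change of measure).** Let $P$ and $P'$ be the laws of an adaptive experiment with a fixed number of measurement vectors $z_o$ and standard Gaussian noise, under parameters $\theta$ and $\theta'$. Then $\mathrm{KL}(P\|P')=\frac12\mathbb E_P\sum_o\langle z_o,\theta-\theta'\rangle^2$. Every statistic $f\in[0,1]$ satisfies $\mathbb E_{P'}f\le\mathbb E_Pf+\sqrt{\mathrm{KL}(P\|P')/2}$.

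**Fact 3 (Kiefer and Wolfowitz 1960).** Every nonempty finite $S\subset\mathbb R^d$ carries a distribution $\nu$ with $\max_{x\in S}\langle x,z\rangle^2\le d\,\mathbb E_{x\sim\nu}\langle x,z\rangle^2$ for all $z$.

**Fact 4 (Determinants).** The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. If $Q\succeq0$, then $1+\operatorname{tr}Q\le\det(I+Q)\le e^{\operatorname{tr}Q}$.

### A.2 Proof of Regret Upper Bound in Theorem 1

Lemma 1 controls the conversational feedback, Lemma 2 analyzes one tracker, and Lemma 3 compares MACT with that tracker. All three use the matrix $H=\sum_m\mathbb E[u_{m,t}u_{m,t}^\top]$. It satisfies
$$\sum_m\max_{x\in\mathcal A_m}|\langle x,z\rangle|\le\sqrt{2\kappa M}\,\|z\|_H\quad\text{for all }z.\tag{3}$$
Indeed, the left side is at most $M\|z\|\le\sqrt{2dM}\|z\|_H$. By Cauchy–Schwarz it is also at most $(M\sum_mA\|z\|_{\Sigma_m}^2)^{1/2}\le\sqrt{2AM}\|z\|_H$.

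**Lemma 1 (Conversational Noise).** *Let $\zeta_t=Y_t-H\theta_t$. Conditionally on the past, on $\theta_t$ and on $J_t$, every $w$ with $\|w\|\le\beta$ satisfies*
$$\mathbb E\,e^{\langle w,\zeta_t\rangle}\le\exp\big(6\|w\|_H^2/\beta^2\big).$$

*Proof.* Fix an agent, write $u=u_{m,t}$, and let $s=\langle w,u\rangle/\beta\in[-1,1]$. Then $\langle w,y_{m,t}\rangle=s\tilde r_{m,t}$. Given $u$, the variable $\langle k_{m,t},\theta_t\rangle$ lies in $[-1,1]$ and has mean $\beta\langle u,\theta_t\rangle$. Fact 1 and the noise assumption give
$$\mathbb E[e^{s\tilde r_{m,t}}\mid u]\le e^{\varrho},\qquad \varrho=\langle w,u\rangle\langle u,\theta_t\rangle+s^2.$$
Since $|\varrho|\le2|s|\le2$,
$$e^\varrho\le1+\varrho+\tfrac54\varrho^2\le1+\langle w,u\rangle\langle u,\theta_t\rangle+6s^2.$$
Average over $u$, use $1+y\le e^y$, and multiply over the conditionally independent agents. This yields $\mathbb Ee^{\langle w,Y_t\rangle}\le\exp(w^\top H\theta_t+6\|w\|_H^2/\beta^2)$. ∎

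Let $\Delta_t^j\in[0,2M]$ be the total regret of the arms $(x_{m,t}^j)_m$ in round $t$, and let $R^j=\sum_t\Delta_t^j$.

**Lemma 2 (Regret of One Tracker).** *Fix a tracker $j$ with step size $\alpha$. With probability at least $1-e^{-\Lambda}$, and also in expectation,*
$$R^j\le2M(1+V)+CN\sqrt{\alpha L}+C\cdot\begin{cases}\sqrt{\kappa N(1+V)/\alpha}&\text{if }j\text{ is plain},\\[2pt]\sqrt{dLN}+\sqrt{\kappa d}\,V/\alpha&\text{if }j\text{ is corrected}.\end{cases}$$

*Proof.* Round 1 costs at most $2M$. Fix $t=n+1\ge2$ and put $\theta_0=0$.

*Step 1: decomposition.* For $h\ge M/(2d)$ let $b=1/(1+\alpha h)$. Define weights $c_0(h),\dots,c_n(h)$ as follows, where $1\le s\le n$:

- Plain tracker: $c_0=b^n$ and $c_s=(1-b)b^{n-s}$.
- Corrected tracker: $c_0=0$ and $c_s=(1-b)b^{n-s}/(1-b^n)$.

In both cases the weights are nonnegative and sum to one. They also satisfy
$$\sum_{s\le r}c_s(h)\le b^{\,n-r}\qquad(0\le r\le n).\tag{4}$$
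Since $\alpha B=(I-B)H^{-1}$, unrolling the recursion gives $\hat\theta_t^j=\sum_{s=1}^nc_s(H)H^{-1}Y_s$. Hence $\hat\theta_t^j=\theta_{t-1}-e_t+\xi_t$, where
$$e_t=\theta_n-\sum_{s=0}^nc_s(H)\theta_s,\qquad \xi_t=\sum_{s=1}^nK_s\zeta_s,\qquad K_s=c_s(H)H^{-1}.$$
The greedy arm of agent $m$ has regret at most $\min\{2,\ 2\max_{x\in\mathcal A_m}|\langle x,\hat\theta_t^j-\theta_t\rangle|\}$. By (3),
$$\Delta_t^j\le2M\|\theta_t-\theta_{t-1}\|+2\sqrt{2\kappa M}\,\|e_t\|_H+2\sum_mW_{m,t},\tag{5}$$
where $W_{m,t}=\min\{1,\max_{x\in\mathcal A_m}|\langle x,\xi_t\rangle|\}$. The first term of (5) sums over $t$ to at most $2MV$.

*Step 2: noise.* We have $1-b\le\alpha h$ and
$$\frac{1-b}{1-b^n}=(1-b)+\frac{b^n}{1+b+\dots+b^{n-1}}\le\alpha h+\frac1n.$$
Thus $c_s(h)/h\le v_t$ for $s\ge1$, where $v_t=\alpha$ for the plain tracker and $v_t=\alpha+2d/(Mn)$ for the corrected one. It follows that $\|K_s\|\le v_t$ and $\sum_sK_sHK_s\preceq v_tI$.

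The matrices $K_s$ are deterministic, so we may apply Lemma 1 successively for $s=n,\dots,1$. For $\|x\|\le1$ and $|\mu|\le\beta/v_t$ this gives
$$\mathbb Ee^{\mu\langle x,\xi_t\rangle}\le e^{6\mu^2v_t/\beta^2}.$$
For $0<r\le1$, take $\mu=\pm r\beta^2/(12v_t)$ to obtain $\Pr[|\langle x,\xi_t\rangle|>r]\le2e^{-\beta^2r^2/(24v_t)}$.

Now take a union bound over $\mathcal A_m$ or over the net of Fact 1. Values $r>1$ do not matter because of the truncation. Fact 1 gives $\|W_{m,t}\|_\Lambda\le C\sqrt{v_tL}$. By Minkowski's inequality, $\|\sum_{m,t}W_{m,t}\|_\Lambda$ is at most $CN\sqrt{\alpha L}$, plus $C\sqrt{dLN}$ for the corrected tracker. This norm bounds the mean. By Markov's inequality, the sum exceeds $e$ times the norm with probability at most $e^{-\Lambda}$.

*Step 3: lag.* This step holds on every sample path. Let $\chi$ range over $2^iM/(2d)$ for $i\ge0$, and let $\Pi_\chi$ project onto the eigenvectors of $H$ with eigenvalues in $[\chi,2\chi)$. Summation by parts gives
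$$e_t=\sum_{r=0}^{n-1}\Big(\sum_{s\le r}c_s(H)\Big)(\theta_{r+1}-\theta_r).$$
By (4), the $r$-th coefficient has norm at most $(1+\alpha\chi)^{-(n-r)}$ on the range of $\Pi_\chi$. Summing the geometric series over $t$,
$$\sum_t\|\Pi_\chi e_t\|\le\frac{V'}{\alpha\chi}.$$
Here $V'=1+V$ for the plain tracker. For the corrected tracker $V'=V$, because the term $r=0$ vanishes. For the corrected tracker we conclude that
$$\sum_t\|e_t\|_H\le\sum_\chi\sqrt{2\chi}\,\frac V{\alpha\chi}\le\frac{CV}\alpha\sqrt{\frac dM}.$$

For the plain tracker and $s\ge1$, we have $c_s(h)=\alpha h(1+\alpha h)^{-(n-s+1)}\le2c_s(\chi)$ on $[\chi,2\chi)$. Hence $\|\Pi_\chi e_t\|\le3$, and
$$\sum_t\|e_t\|_H\le\sum_\chi\sqrt{2\chi}\,\min\Big\{3T,\frac{1+V}{\alpha\chi}\Big\}\le C\sqrt{\frac{T(1+V)}\alpha}.$$
The last step holds because the summands decay geometrically on both sides of $\chi=(1+V)/(3\alpha T)$. Substituting Steps 2 and 3 into (5) proves the lemma. ∎

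**Lemma 3 (Choice of Tracker).** *Fix $j$. With probability at least $1-e^{-\Lambda}$, and also in expectation,*
$$R_M(T)\le4R^j+\frac8\gamma\Big(14\Lambda+\frac12\log\frac1{\pi_j}\Big).$$

*Proof.* Put $\lambda=\Lambda/T$ and $w=(H+\lambda I)^{-1}X_t^j$. By (3), $\|X_t^j\|_{H^{-1}}^2\le2\kappa M$. Therefore $\|w\|_H^2\le2\kappa M$. Since $h/(h+\lambda)^2\le1/(4\lambda)$, we also have $\|w\|^2\le\kappa N/(2\Lambda)$, and so $\gamma\|w\|\le\beta$.

The error of the score is
$$\omega_t^j:=g_t^j-\langle X_t^j,\theta_t\rangle=\langle w,\zeta_t\rangle-\lambda\langle w,\theta_t\rangle.$$
Lemma 1 gives, under the same conditioning,
$$\mathbb Ee^{\pm\gamma\omega_t^j}\le\exp\big(12\gamma^2\kappa M/\beta^2+\lambda\big)\le e^{13\Lambda/T}.\tag{6}$$

Let $Z_t=\sum_{j'}\pi_{j'}\exp\big(\gamma\sum_{s\le t}(\omega_s^{j'}-\Delta_s^{j'})\big)$, with $Z_0=1$. The difference between $g_s^{j'}$ and $\omega_s^{j'}-\Delta_s^{j'}$ does not depend on $j'$. Hence
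$$Z_t/Z_{t-1}=\sum_{j'}p_t(j')\,e^{\gamma(\omega_t^{j'}-\Delta_t^{j'})}.$$
Condition on the past and on $\theta_t$. This fixes all the numbers $\gamma\Delta_t^{j'}\in[0,1]$. Put $\bar\Delta=\sum_{j'}p_t(j')\Delta_t^{j'}$. On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^{y/4}\le1+y/2$. Applying (6) given $J_t$ and then averaging over $J_t$,
$$\mathbb E\Big[e^{\gamma\Delta_t^{J_t}/4}\frac{Z_t}{Z_{t-1}}\Big]\le\Big(1+\frac{\gamma\bar\Delta}2\Big)\Big(1-\frac{\gamma\bar\Delta}2\Big)e^{13\Lambda/T}\le e^{13\Lambda/T}.$$

Iterate over $t$ and keep only the $j$-th term of $Z_T$. With $\Omega=\sum_t\omega_t^j$, this gives
$$\mathbb E\,e^{\gamma(R_M(T)/4-R^j+\Omega)}\le e^{13\Lambda}/\pi_j.$$
Also, (6) gives $\mathbb Ee^{-\gamma\Omega}\le e^{13\Lambda}$. By Cauchy–Schwarz,
$$\mathbb E\exp\Big(\frac\gamma8\big(R_M(T)-4R^j\big)\Big)\le e^{13\Lambda}\pi_j^{-1/2}.$$
Markov's and Jensen's inequalities give the two claims. ∎

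**Completing the proof.** Let $\rho$ be the smaller of the last two entries of $\mathcal R(L)$. If $\rho\ge N$, use $R_M(T)\le2N$. Otherwise choose a tracker type and a target step size:

- If $\rho$ is the second entry, take a corrected tracker and $\alpha^*=\big(\sqrt{\kappa d}\,V/(N\sqrt L)\big)^{2/3}$.
- If $\rho$ is the third entry, take a plain tracker and $\alpha^*=\sqrt{\kappa(1+V)/(LN)}$.

In both cases $N\sqrt{\alpha^*L}\le\rho<N$, so $\alpha^*<1$ and there is a smallest grid index $i$ with $\alpha_i\ge\alpha^*$. We also have $\sqrt{\kappa LN}\le\rho$. In the first case this follows from $\kappa\le d$, and in the second from $\kappa L<N$. Consequently
$$N\sqrt{\alpha_iL}=2^i\sqrt{\kappa LN}\le2\rho.$$
Since $\alpha_i\ge\alpha^*$, the lag term in Lemma 2 is at most $N\sqrt{\alpha^*L}$. So the chosen tracker has $R^j\le C\rho+2M(1+V)$.

Finally, $\pi_j\ge(2i+2)^{-2}$ and $1/\gamma\le\beta^{-1}\sqrt{\kappa N/\Lambda}+2M$. The extra term in Lemma 3 is therefore at most
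$$C\,2^i\sqrt{\kappa LN}+CM\big(\Lambda+\log(2i+2)\big)\le C\rho+CM\log\frac{\log(16N)}\delta.$$
The index $j$ is deterministic, so the total failure probability is at most $2e^{-\Lambda}<\delta$. ∎

### A.3 Proof of Regret Lower Bound in Theorem 1

Let $b=\lfloor\kappa/L_0\rfloor$. Then $b\ge2$, $\kappa/2\le L_0b\le\kappa$, and $b^{L_0}\le A$. Fix an integer $G$ with $1\le G\le d/\kappa$, and a number $0<\epsilon\le G^{-1/2}$. Since $d\le MA$, we have $G\le M$.

Split the agents into $G$ groups, each of size at least $M/(2G)$. Give each group its own $L_0$ blocks of $b$ coordinates. An arm of a group selects one coordinate in each of the group's blocks. It equals $L_0^{-1/2}$ on those coordinates and zero elsewhere. Each agent thus has at most $A$ arms, all of unit norm.

Draw $\theta$ with independent blocks. With probability $1/2$ a block is zero. Otherwise it equals $\epsilon L_0^{-1/2}$ at one uniformly chosen coordinate. Then $\|\theta\|\le\epsilon\sqrt G\le1$, and two draws are at distance at most $\epsilon\sqrt{2G}$. An agent loses $\epsilon/L_0$ for each nonzero block of its group in which it selects the wrong coordinate.

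**Lemma 4 (Cost of One Segment).** *Suppose $\theta$ is drawn independently of the past and kept for $s$ rounds, where $32\epsilon^2M(s-1)\le G\kappa L_0$. Then the expected regret in these rounds is at least $Ms\epsilon/16$.*

*Proof.* The arms pulled in the segment depend on $\theta$ only through the at most $2M(s-1)$ observations of its first $s-1$ rounds. Treat a skipped query as a measurement of the zero vector. For a block $\mathsf B$, let $E_{\mathsf B}$ be the sum of the squared coordinates in $\mathsf B$ of these measurement vectors. Then $\sum_{\mathsf B}E_{\mathsf B}\le2M(s-1)$. Each block is zero with probability $1/2$, so
$$\sum_{\mathsf B}\mathbb E[E_{\mathsf B}\mid\mathsf B\text{ is zero}]\le4M(s-1).\tag{7}$$

Fix $\mathsf B$, and condition on the past and on the other blocks. Let $f_i$ be the fraction of the group's pulls in the segment that select coordinate $i$ of $\mathsf B$, so that $\sum_if_i=1$. Write $\mathbb E_0$ for expectation when $\mathsf B$ is zero, and $\mathbb E_i$ when its coordinate $i$ is nonzero. Fact 2 and Jensen's inequality give
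$$\frac1b\sum_i\mathbb E_if_i\le\frac1b+\sqrt{\frac{\epsilon^2}{4L_0b}\,\mathbb E_0E_{\mathsf B}}.$$
Average over the conditioning and over the $GL_0$ blocks. By (7) and Jensen's inequality, the result is at most
$$\frac12+\sqrt{\frac{\epsilon^2M(s-1)}{GL_0^2b}}\le\frac12+\sqrt{\frac{\kappa}{32L_0b}}\le\frac34.$$
So a nonzero block is missed at least a quarter of the time on average. The expected regret is at least
$$\frac{Ms}{2G}\cdot\frac\epsilon{L_0}\cdot GL_0\cdot\frac12\cdot\frac14=\frac{Ms\epsilon}{16}.\qquad∎$$

**The term $\mathcal R(L_0)$.** Set
$$\epsilon=\frac{\mathcal R(L_0)}{16N},\qquad G=\big\lfloor\min\{d/\kappa,\epsilon^{-2}\}\big\rfloor,\qquad s=1+\Big\lfloor\frac{G\kappa L_0}{32M\epsilon^2}\Big\rfloor,$$
and redraw $\theta$ every $s$ rounds. Lemma 4 applies to every segment, including a shorter last one. The expected regret is thus at least $N\epsilon/16=\mathcal R(L_0)/256$.

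It remains to check the drift. It is zero if $T\le s$, and it is always at most $(T/s)\epsilon\sqrt{2G}\le46N\epsilon^3/(\kappa L_0\sqrt G)$. So it suffices to verify one of
$$\text{(i)}\ \ \epsilon^2\le\frac{G\kappa L_0}{32N},\qquad\qquad\text{(ii)}\ \ \epsilon^3\le\frac{\sqrt G\,\kappa L_0V}{46N}.$$

- Suppose $d/\kappa\le\epsilon^{-2}$, so that $d\le2G\kappa$. The second entry of (2) gives either $\epsilon^2\le dL_0/(64N)$ or $\epsilon^3\le\sqrt{\kappa d}\,L_0V/(512N)$. These imply (i) and (ii), respectively.
- Suppose $d/\kappa>\epsilon^{-2}$, so that $\epsilon^{-2}\le2G$. The third entry of (2) gives $\epsilon^4\le2\cdot16^{-4}\kappa L_0\max\{1,V\}/N$. This implies (i) if $V\le1$, and (ii) if $V>1$.

**The term $M(1+V)$.** Take $G=1$ and $\epsilon=1$. Draw a fresh $\theta$ in each of the first $1+\lfloor V/2\rfloor\le T$ rounds, and then keep it. The drift is at most $V$. Lemma 4 with $s=1$ gives expected regret at least $M(1+\lfloor V/2\rfloor)/16\ge M(1+V)/48$.

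Use the construction with the larger bound. Some fixed sequence of preferences has expected regret at least the average, which proves the claim. ∎

### A.4 Proof of Theorem 2

Treat each block of $\tau$ rounds as one round with $\tau$ copies of every agent. This replaces $(M,T,H)$ by $(\tau M,T/\tau,\tau H)$ and leaves $N$ unchanged. An agent keeps one arm throughout a block and uploads the sum of its vectors $y_{m,t}$.

Let $\bar\theta_i$ be the average preference in block $i$. Applying Lemma 1 to each round of the block shows that $\sum_tY_t-\tau H\bar\theta_i$ satisfies its conclusion with $\tau H$ in place of $H$. Section A.2 uses nothing else about the feedback, and it does not use $V\le T$.

The sequence $(\bar\theta_i)$ has drift at most $V$. Indeed, $\bar\theta_{i+1}-\bar\theta_i$ is the average of $\tau$ differences $\theta_{t+\tau}-\theta_t$, and each one-step increment occurs in at most $\tau$ such differences. So the upper bound holds for the regret against $(\bar\theta_i)$, with $\tau M$ in place of $M$.

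Replacing $\bar\theta_i$ by $\theta_t$ changes the regret of round $t$ by at most $2M\|\theta_t-\bar\theta_i\|$. These changes sum to at most $2M\tau V$.

The matrices $\Sigma_m$ cost $d^2M$ scalars. Each synchronization exchanges $O(\log(2N))$ vectors per agent. ∎

### A.5 Proof of Theorem 3

**Lemma 5 (Regret of One Period).** *If the drift within a period is $v$, the expected regret of MALT in that period is at most*
$$C\log^2(2n)\Big[\sqrt{dL'n}+dM+nv\sqrt{\kappa/d}\Big].$$

*Proof.* The regret is at most $2n$, which suffices if $\epsilon\ge1$ or $\tau<d$. So assume $\epsilon<1$ and $\tau\ge d$. When the layer is fixed, we drop the index $\ell$ from $\sigma,q,\phi,P$ and $\hat w$. Note that $\sigma\le1$.

*Step 1: a fixed lifted parameter.* For $s\ge2$, partition $\{s,\dots,\tau\}$ into dyadic intervals, at most one of each length. Let $w_{\mathcal I}$ be the sum of $\theta_s-\theta_{s-1}$ over all $s$ whose partition uses $\mathcal I$. Then $\theta_t=\theta_1+\sum_{\mathcal I\ni t}w_{\mathcal I}$.

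For each of the $D$ lengths, the norms $\|w_{\mathcal I}\|$ sum to at most $v$. Hence $\sum_{\mathcal I}\|w_{\mathcal I}\|^2\le Dv^2$. The vector $w=\big(\theta_1,(2\sqrt D\,w_{\mathcal I}/\sigma)_{\mathcal I}\big)$ therefore satisfies
$$\langle\phi_t(x),w\rangle=\langle x,\theta_t\rangle,\qquad\|w\|^2\le1+4D^2v^2/\sigma^2.\tag{8}$$

*Step 2: charging regret to layers.* Call a visit of an agent to layer $\ell$ *eligible* if rule (a) does not apply. Call an eligible visit *faulty* if the estimate of some $x\in S$ is off by more than $2\epsilon_\ell$. Let $U_\ell$ count the pulls under rule (a), and let $F_\ell$ count the faulty visits.

Suppose an agent reaches layer $\ell$ with no faulty visit earlier in that round. By induction, $S$ contains an optimal arm and all its arms have regret at most $16\epsilon_\ell$. This is clear for $\ell=0$. At a visit that is not faulty, rule (c) keeps an optimal arm and keeps only arms of regret at most $8\epsilon_\ell$.

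The arm finally pulled lies in every set $S$ visited. Charge it to the first layer at which the agent stops or is faulty. If there is no such layer, its regret is at most $16\epsilon$. Rule (b) fires at most $nq_\ell$ times in expectation, so the expected regret is at most
$$16n\epsilon+16\sum_{\ell<\bar\ell}\epsilon_\ell\big(\mathbb EU_\ell+nq_\ell+\mathbb EF_\ell\big).\tag{9}$$

*Step 3: pulls under rule (a).* Let $u_t\le M$ be their number in round $t$. Mark $u'_t=\min\{u_t,\lfloor\sigma^{-2}\rfloor\}$ of them, and put $U'=\sum_tu'_t$. Let $Q_t$ be the identity plus the sum of $\phi\phi^\top$ over the pulls marked before round $t$.

Since $Q_t\preceq P_t^{-1}$, each feature marked in round $t$ has $\|\phi\|^2_{Q_t^{-1}}>\sigma^2$. By Fact 4 and $u'_t\sigma^2\le1$,
$$\det Q_{t+1}/\det Q_t\ge1+u'_t\sigma^2\ge e^{u'_t\sigma^2/2}.$$
For an upper bound, separate the first $d$ coordinates from the rest. On the rest, each feature has squared norm at most $\sigma^2/4$. Fact 4 gives
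$$\log\det Q_{\tau+1}\le d\log(1+n)+U'\sigma^2/4.$$
Combining the two bounds, $U'\le4d\sigma^{-2}\log(1+n)$. Since $u_t\le(1+2M\sigma^2)u'_t$ and $\epsilon\le\epsilon_\ell\le1$,
$$\epsilon_\ell U_\ell\le4d\log(1+n)\,(L'/\epsilon+2M).\tag{10}$$

*Step 4: faults caused by noise.* By (8), the estimation error at $x$ is
$$\Big\langle\phi_t(x),P_t\sum_i\phi_i\eta_i\Big\rangle-\langle\phi_t(x),P_tw\rangle.$$
At a faulty visit, one of these two terms exceeds $\epsilon_\ell$ in absolute value for some $x\in S$.

Give each layer its own independent copy of the noise variables. This does not change the law of the process, because each pull is stored in at most one layer. Condition on all internal randomness and on the noise of the layers below $\ell$. Rules (a) and (b) do not read the rewards of layer $\ell$, and lower layers do not depend on higher ones. So this conditioning fixes all visits to layer $\ell$, their sets $S$, and all features stored there.

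At an eligible visit, the first term is then subgaussian with variance proxy at most $\|\phi_t(x)\|_{P_t}^2\le\sigma^2$. It exceeds $\epsilon_\ell$ in absolute value with probability at most $2e^{-L'/2}=1/(AN)$. Noise therefore causes at most one fault in expectation.

*Step 5: faults caused by bias.* Let $f_t$ count the eligible visits in round $t$ at which $|\langle\phi_t(x),P_tw\rangle|>\epsilon_\ell$ for some $x\in S$. Let $n_t$ be the number of pulls under rule (b) in that round, and let the rows of $\Phi$ be their features. We have $P_{t+1}\preceq(P_t^{-1}+\Phi^\top\Phi)^{-1}$ and $\operatorname{tr}(\Phi P_t\Phi^\top)\le\sigma^2n_t$. The Woodbury identity gives
$$w^\top(P_t-P_{t+1})w\ge(\Phi P_tw)^\top(I+\Phi P_t\Phi^\top)^{-1}(\Phi P_tw)\ge\frac{\|\Phi P_tw\|^2}{1+\sigma^2n_t}.$$

Condition on the earlier rounds and on the decisions made in round $t$ at lower layers. Each eligible agent uses rule (b) independently with probability $q$. Given that one particular agent does, and given its arm, the denominator has mean at most $2+qM\sigma^2$. The bias $\langle\phi_t(x),P_tw\rangle$ is linear in $x$, so (1) applies to it. By Jensen's inequality, the right side has conditional mean at least
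$$\frac{q}{2+qM\sigma^2}\cdot\frac{\epsilon_\ell^2}{\kappa}\,f_t.$$
The left sides sum over $t$ to at most $\|w\|^2$. Together with (8) and Step 4,
$$\mathbb EF_\ell\le1+\frac\kappa{\epsilon_\ell^2}\Big(\frac2q+M\sigma^2\Big)\Big(1+\frac{4D^2v^2}{\sigma^2}\Big).$$
Now $q\sigma^2\ge\epsilon^2/L'=d/n$ and $M\le n/d$. Hence
$$\epsilon_\ell\,\mathbb EF_\ell\le1+\frac{2\kappa}\epsilon+\kappa M+\frac{12\kappa D^2v^2n}{d\,\epsilon_\ell}.$$
We also have $\epsilon_\ell\,\mathbb EF_\ell\le n\epsilon_\ell$. The inequality $\min\{x,y+z\}\le y+\sqrt{xz}$ for nonnegative numbers then gives
$$\epsilon_\ell\,\mathbb EF_\ell\le1+\frac{2\kappa}\epsilon+\kappa M+4Dnv\sqrt{\kappa/d}.\tag{11}$$

Insert (10) and (11) into (9). We have $n\epsilon_\ell q_\ell=n\epsilon=dL'/\epsilon=\sqrt{dL'n}$ and $\kappa\le d$, and both $\bar\ell$ and $D$ are at most $C\log(2n)$. The lemma follows. ∎

**Completing the proof.** There are at most $2T/\tau$ periods, and their drifts sum to at most $V$. An incomplete last period can be extended with a constant preference, which only increases the regret. By Lemma 5,
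$$\mathbb ER_M(T)\le C\log^2(2N)\Big[T\sqrt{\frac{dL'M}\tau}+\frac{dMT}\tau+M\tau V\sqrt{\frac\kappa d}\Big].$$
The third term equals the first at $\tau_1$ and the second at $\tau_2$, where
$$\tau_1=\Big(\frac{dT\sqrt{L'}}{V\sqrt{\kappa M}}\Big)^{2/3},\qquad\tau_2=\Big(\frac{d^{3/2}T}{V\sqrt\kappa}\Big)^{1/2}.$$
Both are infinite if $V=0$. The values of the third term at these points are $(\kappa d)^{1/6}(L'V)^{1/3}N^{2/3}$ and $M(\kappa d)^{1/4}\sqrt{VT}$.

If $\tau_2<1$, the second value exceeds $N$ and the theorem is trivial. Otherwise let $\tau$ be the largest power of two not exceeding $\min\{T,\max\{\tau_1,\tau_2\}\}$. The third term is then at most the sum of the two values. The first two terms are at most a constant times that sum, plus $C(\sqrt{dL'N}+dM)$. ∎
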